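\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\spn}{\mathop\mathrm{span}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{On norm retrieval by hyperplanes with redundant normals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tran and Huynh proved that $N$ hyperplanes in $\R^N$ with independent normals do norm retrieval only if the normals are orthogonal. We classify norm retrieval for almost twice as many hyperplanes. If the unit vectors $\{\varphi_i\}_{i=1}^M$ are full spark and $M\le 2N-4$, then $\{\varphi_i^\perp\}_{i=1}^M$ does norm retrieval if and only if the identity equals $\sum_i w_i\varphi_i\varphi_i^T+c(\varphi_j\varphi_l^T+\varphi_l\varphi_j^T)$ for some $j\ne l$, where $c=0$ or $|\sum_i w_i-1|<2|c|$. The second alternative is impossible for bases, but it is the typical one when $M>N$. The classification extends to subspaces of any codimension and to complex spaces. For $N\ge6$ it also holds for every invertible image of a generic frame with $2N-3$ vectors, and for odd $N$ this number cannot be increased.
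\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. In a real or complex Hilbert space $\mathcal H^N$ of dimension $N$, a frame is a finite spanning family $\{\varphi_i\}_{i=1}^M$, and a signal $x$ is encoded by the coefficients $\ip{x}{\varphi_i}$. Balan, Casazza and Edidin \cite{BCE} asked when the moduli of these coefficients determine $x$ up to a unimodular factor. This is the phase retrieval problem. Bahmanpour et al.\ \cite{BCC} found that, when the measurements are norms of projections, the passage of phase retrieval to orthogonal complements is governed by the following weaker property. We write $[M]=\{1,\dots,M\}$.

\begin{definition}
Subspaces $\{W_i\}_{i=1}^M$ of $\mathcal H^N$, with orthogonal projections $\{P_i\}_{i=1}^M$, do \emph{norm retrieval} if $\|x\|=\|y\|$ whenever $\|P_ix\|=\|P_iy\|$ for all $i\in[M]$. Vectors do norm retrieval if the lines they span do.
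\end{definition}

For real vectors there is a complete test, modelled on the complement property of \cite{BCE}.

\begin{theorem}[\cite{H}]\label{thm:H}
A frame $\{\varphi_i\}_{i=1}^M$ for $\R^N$ does norm retrieval exactly when $\{\varphi_i:i\in I\}^\perp$ is orthogonal to $\{\varphi_i:i\in I^c\}^\perp$ for every $I\subset[M]$.
\end{theorem}

For subspaces of $\R^N$, norm retrieval is equivalent to having $x\in\spn\{P_ix\}_{i=1}^M$ for every $x$ \cite{CC}. This criterion involves all vectors of the space and does not describe the families satisfying it. An explicit sufficient condition is that the identity operator $\Id$ be a linear combination of the $P_i$, but it is not necessary \cite{BCC}. Hyperplanes have received particular attention; see \cite{A,BT,Ca,TH}.

We will measure general position as follows.

\begin{definition}
Non-zero subspaces $\{V_i\}_{i=1}^M$ are \emph{$k$-independent} if the sum $\sum_{i\in I}V_i$ is direct whenever $|I|\le k$. A frame for $\mathcal H^N$ is \emph{full spark} if any $N$ of its vectors are linearly independent.
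\end{definition}

For lines, the largest such $k\le M$ is known as the Kruskal rank. We allow $k>M$, so an independent family is $k$-independent for every $k$.

The purpose of this paper is to find the families that do norm retrieval when the orthogonal complements are redundant. In Section 2, we classify them under the assumption that the complements are $k$-independent and $M\le 2k-4$ (Theorem \ref{thm:main}). This contains the theorems of Casazza et al.\ \cite{Ca} and of Tran and Huynh \cite{TH} on independent normals, and it covers all full spark families of at most $2N-4$ normals. In Section 3, we extend the classification to $2N-3$ normals with generic linear dependencies when $N\ge6$, and we show that it fails for $2N-2$ normals in every odd dimension $N\ge5$.

\section{Classification of hyperplanes and subspaces doing norm retrieval}

We start from the known result for independent normals. The case $M<N$ is from \cite{Ca}, and the case $M=N$ is the main theorem of \cite{TH}.

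\begin{theorem}[\cite{Ca,TH}]\label{thm:TH}
Let $\varphi_1,\dots,\varphi_M$ be linearly independent unit vectors in $\R^N$. If $\{\varphi_i^\perp\}_{i=1}^M$ does norm retrieval, then $M=N$ and the vectors are orthonormal.
\end{theorem}

The proof in \cite{TH} solves the systems $\ip{x}{\varphi_i}=\pm1$ for all choices of signs, which is impossible for dependent vectors. We work instead near the pairs of subspaces appearing in Theorem \ref{thm:H}.

From now on $M\ge2$, the $W_i$ are proper subspaces, and
\[
V_i=W_i^\perp,\qquad Q_i=\Id-P_i,\qquad V_I=\sum_{i\in I}V_i,\qquad W_I=V_I^\perp .
\]
We abbreviate $I\cup\{m\}$ and $I\setminus\{m\}$ to $I\cup m$ and $I\setminus m$. A set $I\subset[M]$ is \emph{balanced} if $|I|$ is $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$, and it \emph{separates} two indices if it contains exactly one of them. When $W_i$ is a hyperplane of $\R^N$, we fix a unit normal $\varphi_i$ and put $a_i(x)=\ip{x}{\varphi_i}$. For two such indices $j\neq l$, let
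\[
S_{jl}=\varphi_j\varphi_l^T+\varphi_l\varphi_j^T .
\]
The classification involves two conditions.
\begin{itemize}
\item[(A)] $\Id$ is a real linear combination of $P_1,\dots,P_M$.
\item[(B)] The space is real, and there are $j\ne l$ such that $W_j,W_l$ are hyperplanes and, for some real numbers $w_1,\dots,w_M,c$,
\[
\Id=\sum_{i=1}^M w_iQ_i+cS_{jl},\qquad \Big|\sum_{i=1}^M w_i-1\Big|<2|c| .
\]
\end{itemize}

We need five lemmas. In all of them the space is $\R^N$ and $\{V_i\}_{i=1}^M$ is $k$-independent. If $I$ and $J$ are disjoint and $|I|+|J|\le k$, then
\begin{equation}\label{eq:onto}
x\longmapsto (Q_jx)_{j\in J}\quad\text{maps $W_I$ onto }\prod_{j\in J}V_j .
\end{equation}
Indeed, the adjoint of $x\mapsto(Q_ix)_{i\in I\cup J}$ is the summation map, which is injective. We also use the fact that a real vector space is not a finite union of proper subspaces.

Part (1) of the first lemma is the usual polarization argument, as in \cite{CC,E}.

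\begin{lemma}\label{lem:pol}
\begin{enumerate}
\item The family $\{W_i\}_{i=1}^M$ fails norm retrieval if and only if there are $x,y\in\R^N$ and $t\in\R$ with
\begin{equation}\label{eq:witness}
\ip{Q_1x}{y}=\dots=\ip{Q_Mx}{y}=\ip{x}{y}=t\ne0 .
\end{equation}
\item Suppose that $\ip{x}{y}=0$ and $\ip{Q_ix}{y}=0$ for all $i$. If the $M+1$ vectors $(y,x)$ and $(Q_iy,Q_ix)$ of $\R^{2N}$ are linearly independent, then norm retrieval fails.
\end{enumerate}
\end{lemma}

\begin{proof}
Every pair of vectors can be written as $x+y$, $x-y$. Part (1) follows from $\|x+y\|^2-\|x-y\|^2=4\ip{x}{y}$ and
\[
\|P_i(x+y)\|^2-\|P_i(x-y)\|^2=4\ip{x}{y}-4\ip{Q_ix}{y}.
\]
The vectors in (2) are the gradients of the $M+1$ functions in \eqref{eq:witness}. These functions thus form a submersion at $(x,y)$, whose image contains $(t,\dots,t)$ for all small $t$.
\end{proof}

\begin{lemma}\label{lem:cell}
Suppose that $\{W_i\}_{i=1}^M$ does norm retrieval and $1\le |I|,|I^c|\le k-1$. If $W_I$ is not orthogonal to $W_{I^c}$, then there are $j\in I^c$, $l\in I$ and $c\ne0$ such that $W_j,W_l$ are hyperplanes and
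\begin{equation}\label{eq:cell}
\ip{x}{y}=c\,a_j(x)a_l(y)\qquad\text{for all }x\in W_I,\ y\in W_{I^c}.
\end{equation}
\end{lemma}

\begin{proof}
Call $x\in W_I$ regular if $Q_ix\ne0$ for all $i\in I^c$, and call $y\in W_{I^c}$ regular if $Q_iy\ne0$ for all $i\in I$. For regular $x$ and $y$, the vector $(Q_iy,Q_ix)$ equals $(Q_iy,0)$ if $i\in I$ and $(0,Q_ix)$ if $i\in I^c$, so these $M$ vectors are independent. If also $x\perp y$, then $(y,x)$ lies in their span by Lemma \ref{lem:pol}(2), and hence $y\in V_I$.

Now let $y$ be regular and not in $V_I$. Then $W_I\cap y^\perp$ has codimension one in $W_I$ and contains no regular vector. It therefore lies in $W_j$ for some $j\in I^c$. Since $Q_j(W_I)=V_j$ by \eqref{eq:onto}, we get $\dim V_j=1$, and $\ip{\cdot}{y}$ is a multiple of $a_j$ on $W_I$. That is, $y\in V_I+V_j$.

Consequently $W_{I^c}$ is covered by the spaces $W_i$ with $i\in I$, the space $V_I$, and the spaces $V_I+V_j$ with $j\in I^c$ and $\dim V_j=1$. It is contained in none of the first two kinds, by \eqref{eq:onto} and the hypothesis. So it lies in one of the third kind, and $\ip{x}{y}=a_j(x)\beta(y)$ on $W_I\times W_{I^c}$ for a linear functional $\beta$. By symmetry this non-zero form also equals $\alpha(x)a_l(y)$ for a functional $\alpha$ and a hyperplane $W_l$ with $l\in I$. This gives \eqref{eq:cell}.
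\end{proof}

The next lemma shows that one choice of $j$, $l$ and $c$ serves for all balanced sets.

\begin{lemma}\label{lem:global}
Suppose that $\{W_i\}_{i=1}^M$ does norm retrieval and $M\le 2k-4$. Then there is an operator $S$, equal to $0$ or to some $cS_{jl}$, such that $\ip{x}{y}=\ip{Sx}{y}$ on $W_I\times W_{I^c}$ for every balanced set $I$.
\end{lemma}

\begin{proof}
Balanced sets satisfy $1\le|I|,|I^c|\le k-2$. If $W_I\perp W_{I^c}$ for all of them, take $S=0$. Otherwise fix $j,l,c$ as given by Lemma \ref{lem:cell} for one balanced set. Call an arbitrary set $I$ \emph{good} if $l\in I$, $j\notin I$ and \eqref{eq:cell} holds with these $j,l,c$. Let $I$ be good and balanced.

First, $I\cup m$ is good for every $m\in I^c\setminus j$. Indeed, on $W_{I\cup m}\times W_{I^c}$ the inner product equals $c\,a_j(x)a_l(y)$, which is not identically zero by \eqref{eq:onto}. By Lemma \ref{lem:cell}, it has the form $c'a_{j'}(x)a_{l'}(y)$ on the larger space $W_{I\cup m}\times W_{I^c\setminus m}$. Thus $a_{l'}$ is a non-zero multiple of $a_l$ on $W_{I^c}$. As $|I^c|+2\le k$, \eqref{eq:onto} forces $l'=l$. Then $c'a_{j'}=c\,a_j$ on $W_{I\cup m}$, as required. Symmetrically, $I\setminus n$ is good for every $n\in I\setminus l$.

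Second, for such $m$ and $n$ the set $J=(I\cup m)\setminus n$ is good. By the first step, $\ip{x}{y}=c\,a_j(x)a_l(y)$ on each of the subspaces
\[
W_{I\cup m}\times W_{J^c}\qquad\text{and}\qquad W_J\times W_{I^c\cup n}
\]
of $W_J\times W_{J^c}$, and this form is non-zero on both. By Lemma \ref{lem:cell}, the inner product is a product $\alpha(x)\beta(y)$ on $W_J\times W_{J^c}$. The first subspace shows that $\beta$ is a multiple of $a_l$, the second shows that $\alpha$ is a multiple of $a_j$, and either shows that the constant is $c$.

These moves connect all balanced sets that contain $l$ and omit $j$, so all such sets are good. Taking complements as well, we get $\ip{x}{y}=c\ip{S_{jl}x}{y}$ on $W_I\times W_{I^c}$ for every balanced $I$ separating $j$ and $l$.

Finally, let $I$ be a balanced set not separating $j$ and $l$. Then $\ip{S_{jl}x}{y}=0$ on $W_I\times W_{I^c}$, and we must show that $W_I\perp W_{I^c}$. If not, the argument above, started from $I$, gives a pair $\{j',l'\}\ne\{j,l\}$ with the same property. Some balanced set separates both pairs, whether they are disjoint or share an index. But for a balanced set the indices in \eqref{eq:cell} are unique by \eqref{eq:onto}. This is a contradiction.
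\end{proof}

We say that an operator $R$ is \emph{supported on} $V_i$ if $R=Q_iRQ_i$.

\begin{lemma}\label{lem:diag}
Let $p$ and $M-p$ both lie between $1$ and $k-1$. Let $R$ be a symmetric operator such that $\ip{Rx}{y}=0$ on $W_I\times W_{I^c}$ whenever $|I|=p$. Then $R=\sum_{i=1}^MR_i$, where $R_i$ is symmetric and supported on $V_i$.
\end{lemma}

\begin{proof}
The hypothesis says that $R(W_I)\subset V_{I^c}$ for $|I|=p$. Every operator supported on some $V_i$ has this property too. We claim that for each $D\subset[M]$ with $|D|\le p-1$, there are operators $R_i$ supported on $V_i$ such that $R=\sum_{i\notin D}R_i$ on $W_D$. The lemma follows by taking $D=\emptyset$ and symmetrizing. We use downward induction on $|D|$.

Let $|D|=p-1$. Since $|D^c|\le k$, we can write $\R^N=U\oplus\bigoplus_{i\notin D}V_i$. Decompose $R=L_0+\sum_{i\notin D}L_i$, where $L_0$ takes values in $U$ and $L_i$ in $V_i$. For $i\notin D$, the hypothesis for $I=D\cup i$ shows that $L_0$ and $L_i$ vanish on $W_{D\cup i}=W_D\cap\ker Q_i$. So $L_i$ agrees on $W_D$ with an operator supported on $V_i$. Also $W_D=W_{D\cup i}+W_{D\cup i'}$ for distinct $i,i'\notin D$, by \eqref{eq:onto}. Hence $L_0=0$ on $W_D$.

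Let $|D|<p-1$ and pick $m\notin D$. By induction, some operator $R'=R-\sum_{i\notin D\cup m}R_i$ vanishes on $W_{D\cup m}$. Thus $R'=LQ_m$ on $W_D$ for a linear map $L:V_m\to\R^N$. If $|I|=p$, $D\subset I$ and $m\notin I$, then $Q_m(W_I)=V_m$, and so $L(V_m)\subset V_{I^c}$. Fix one such $I$ and $h\in I\setminus D$, and put $K=I^c\cup h$. For every $n\in K\setminus m$, the complement of $K\setminus n$ is again such a set, so $L(V_m)\subset V_{K\setminus n}$. The sum $V_K$ is direct, and therefore $L(V_m)\subset V_m$. Take $R_m=LQ_m$.
\end{proof}

The second alternative in part (2) below will be used in Section 3.

\begin{lemma}\label{lem:last}
Suppose that $\{W_i\}_{i=1}^M$ does norm retrieval and $\Id=\sum_{i}R_i+S$, with $R_i$ symmetric and supported on $V_i$.
\begin{enumerate}
\item If $S=0$ and $M\le 2k-2$, then {\rm(A)} holds.
\item Let $S=cS_{jl}$ with $c\ne0$. Assume either that $M\le 2k-4$, or that all $W_i$ are hyperplanes, $k=N\ge5$ and $M=2N-3$. Then {\rm(B)} holds.
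\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), put $X=Y=\R^N$, $\Lambda=[M]$ and $\kappa=0$. In case (2), fix a real number $r\ne0$ and put
\[
X=(\varphi_j-r\varphi_l)^\perp,\quad Y=(\varphi_j-r^{-1}\varphi_l)^\perp,\quad \Lambda=[M]\setminus j,\quad \kappa=c(r+r^{-1}).
\]
On $X\times Y$ consider $f_i(x,y)=\ip{Q_ix}{y}$ and $g(x,y)=\sum_i\ip{R_ix}{y}$. In case (2) we have $f_j=f_l$ and $\ip{Sx}{y}=\kappa f_l$. So in both cases,
\begin{equation}\label{eq:reduce}
f_i=t\ \ (i\in\Lambda)\quad\Longrightarrow\quad f_i=t\ \ (i\in[M])\ \text{ and }\ \ip{x}{y}=g+\kappa t .
\end{equation}

We choose a set $I$ with $|I|,|I^c|\le k-1$ and
\begin{equation}\label{eq:choice}
Q_i(W_{I^c}\cap Y)=V_i\qquad\text{for all }i\in I.
\end{equation}
In case (2) we also require that $j,l\in I$ and $|I^c|\le k-2$. In case (1), any balanced set will do. In case (2) with $M\le2k-4$, take any $I$ of size $\lfloor M/2\rfloor+1$ containing $j$ and $l$. Then $|I^c|\le k-3$, and \eqref{eq:choice} follows from \eqref{eq:onto} applied to the indices $i,j,l$.

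For $M=2N-3$, put $b=\varphi_j-r^{-1}\varphi_l$ and $\Omega=[M]\setminus\{j,l\}$. Call an $(N-1)$-subset $K$ of $\Omega$ a block if $b\in V_K$. Two distinct blocks $K,K'$ cannot share $N-2$ elements, since then $b\in V_K\cap V_{K'}=V_{K\cap K'}$, contrary to full spark. As $|\Omega|\ge N$, some $(N-1)$-subset $K$ of $\Omega$ is not a block. Suppose that each of the $N-1$ sets $K\setminus z$, $z\in K$, extends to a block. The added elements would be distinct members of $\Omega\setminus K$, which has only $N-4$ elements. So some $(N-2)$-set $J\subset\Omega$ lies in no block, and we take $I=J^c$. For $i\in\Omega\setminus J$ we have $\varphi_i\notin V_J+\R b$, which is \eqref{eq:choice}. For $i=j,l$, use \eqref{eq:onto}.

Now choose $x_0\in W_I\subset X$ and $y_0\in W_{I^c}\cap Y$, and let $z_i=Q_iy_0$ for $i\in I$ and $z_i=Q_ix_0$ for $i\in I^c$. By \eqref{eq:onto} and \eqref{eq:choice}, avoiding finitely many proper subspaces ensures that all $z_i\ne0$, and that $z_i$ is not an eigenvector of $R_i$ unless $R_i$ is a multiple of $Q_i$. The functions $f_i$ and $g$ vanish at $(x_0,y_0)$. Their derivatives there in a direction $(u,v)\in X\times Y$ are
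\[
df_i=\ip{\zeta_i}{z_i},\qquad dg=\sum_{i=1}^M\ip{\zeta_i}{R_iz_i},
\]
where $\zeta_i=Q_iu$ for $i\in I$ and $\zeta_i=Q_iv$ for $i\in I^c$. By \eqref{eq:onto}, the vectors $\zeta_i\in V_i$, $i\in\Lambda$, can be prescribed arbitrarily. In case (2), this is done with $a_j(u)=ra_l(u)$ and $a_j(v)=a_l(v)=0$. So the $df_i$, $i\in\Lambda$, are independent.

Suppose that some $R_m$ is not a multiple of $Q_m$. Then $\dim V_m\ge2$, so $m\ne j,l$ in case (2). Take $\zeta_m$ orthogonal to $z_m$ but not to $R_mz_m$, and all other $\zeta_i=0$. This shows that $dg$ is not in the span of the $df_i$. For small $t\ne0$ we can therefore solve $f_i=t$ $(i\in\Lambda)$ and $g=(1-\kappa)t$. By \eqref{eq:reduce} this yields \eqref{eq:witness}, a contradiction.

Hence $R_i=w_iQ_i$ for all $i$. Solving $f_i=t\ne0$ $(i\in\Lambda)$ gives $\ip{x}{y}=(\sum_iw_i+\kappa)t$, so $\sum_iw_i+\kappa\ne1$ by Lemma \ref{lem:pol}. In case (1), condition (A) follows from $\sum_iw_iP_i=(\sum_iw_i-1)\Id$. In case (2), $\kappa$ takes every value of modulus at least $2|c|$ as $r$ varies, so $|\sum_iw_i-1|<2|c|$.
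\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\{W_i\}_{i=1}^M$, $M\ge2$, be proper subspaces of $\mathcal H^N$ whose orthogonal complements are $k$-independent.
\begin{enumerate}
\item If $M\le 2k-4$, then $\{W_i\}_{i=1}^M$ does norm retrieval if and only if {\rm(A)} or {\rm(B)} holds.
\item Suppose that the space is complex, or that at most one $W_i$ is a hyperplane. If $M\le 2k-2$, then $\{W_i\}_{i=1}^M$ does norm retrieval if and only if {\rm(A)} holds.
\end{enumerate}
In particular, {\rm(1)} applies to $M\le2N-4$ hyperplanes of $\R^N$ with full spark normals, and {\rm(2)} applies to $M\le 2N-2$ such hyperplanes of $\mathbb C^N$.
\end{theorem}

\begin{proof}
Under (A), $\|x\|^2$ is a fixed linear combination of the $\|P_ix\|^2$. Suppose that (B) holds and that $x,y,t$ satisfy \eqref{eq:witness}. With $r=a_j(x)/a_l(x)$ we get
\[
t=\ip{x}{y}=t\sum_iw_i+ct(r+r^{-1}).
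\]
This is impossible because $|r+r^{-1}|\ge2$. So both conditions are sufficient.

For necessity, regard $\mathbb C^N$ as $\R^{2N}$ with the real part of the inner product. This preserves the projections, the norms and $k$-independence, and no $W_i$ becomes a real hyperplane. So we may assume that the space is real. Put $p=\lfloor M/2\rfloor$. In (1), take $S$ from Lemma \ref{lem:global}. In (2), Lemma \ref{lem:cell} gives $W_I\perp W_{I^c}$ whenever $|I|=p$, and we take $S=0$. Now apply Lemma \ref{lem:diag} to $\Id-S$, and then Lemma \ref{lem:last}.
\end{proof}

\begin{remark}\label{rem:unique}
If $M\le2k-2$, the operators $Q_1,\dots,Q_M$ are linearly independent, and remain so when one $S_{jl}$ is added. Indeed, split $[M]\setminus i$ into sets $D,D'$ of size at most $k-1$. On $W_D\times W_{D'}$, the form $\ip{Q_mx}{y}$ is non-zero only for $m=i$. If $I$ is balanced and separates $j$ and $l$, then on $W_I\times W_{I^c}$ all these forms vanish, while that of $S_{jl}$ does not.

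It follows that (A) is equivalent to $\Id=\sum_iw_iQ_i$ with $\sum_iw_i\ne1$, and that (A) and (B) exclude each other. For hyperplanes, taking traces gives $\sum_iw_i=N\ge2$, so (A) just says that $\Id\in\spn\{Q_i\}_{i=1}^M$.
\end{remark}

For independent complements we obtain Theorem \ref{thm:TH} in every codimension and over both fields.

\begin{corollary}
Let $\{W_i\}_{i=1}^M$, $M\ge2$, be proper subspaces of $\mathcal H^N$ such that the sum of the $W_i^\perp$ is direct. They do norm retrieval if and only if the $W_i^\perp$ are pairwise orthogonal and span $\mathcal H^N$.
\end{corollary}

\begin{proof}
If the complements are orthogonal and span, then $\sum_iP_i=(M-1)\Id$. Conversely, Theorem \ref{thm:main} with large $k$ gives $\Id=\sum_iw_iQ_i+S$, where $S=0$ or $S=cS_{jl}$ as in (B). So $\mathcal H^N=\bigoplus_iV_i$. If the index $m$ does not occur in $S$, the component of $x$ in $V_m$ is $w_mQ_mx$. Hence $w_m=1$ and $V_m$ is orthogonal to the other $V_i$.

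It remains to exclude (B). The coefficient of $\varphi_j$ in the decomposition of $x$ is $w_ja_j(x)+ca_l(x)$. Put $s=\ip{\varphi_j}{\varphi_l}\in(-1,1)$. Taking $x=\varphi_j$ and $x=\varphi_l$ gives $w_j+cs=1$ and $w_js+c=0$, and the same equations hold for $w_l$. Therefore
\[
\sum_iw_i-1=M-2+\frac{1+s^2}{1-s^2}>\frac{2|s|}{1-s^2}=2|c|,
\]
contrary to (B).
\end{proof}

One redundant normal is enough for (B) to occur.

\begin{example}\label{ex:B}
Let $N\ge3$, let $\{e_i\}_{i=1}^N$ be the standard basis, and put $z=e_1+\dots+e_{N-1}$ and $v=z/\|z\|$. Define
\[
\varphi_i=\frac{e_i+z}{\|e_i+z\|}\ \ (i<N),\qquad \varphi_N=\frac{e_N+v}{\sqrt2},\qquad \varphi_{N+1}=\frac{e_N-v}{\sqrt2}.
\]
These vectors span $\R^N$. Their only linear relation comes from $\sum_{i<N}(e_i+z)=Nz$ and involves all of them, so they are full spark. We have
\[
\sum_{i<N}(e_i+z)(e_i+z)^T=\Id-e_Ne_N^T+(N^2-1)vv^T,
\]
while $Q_N+Q_{N+1}=e_Ne_N^T+vv^T$ and $S_{N,N+1}=e_Ne_N^T-vv^T$. Hence
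\[
\Id=\sum_{i<N}\|e_i+z\|^2Q_i+\Big(1-\frac{N^2}{2}\Big)(Q_N+Q_{N+1})+\frac{N^2}{2}S_{N,N+1}.
\]
Taking traces, $\sum_iw_i-1=N-1<N^2=2|c|$. So the hyperplanes satisfy (B) and do norm retrieval. The normals themselves do not, by Theorem \ref{thm:H} applied to a balanced set separating $N$ and $N+1$.
\end{example}

In fact (B) describes a larger set of frames than (A).

\begin{corollary}
Let $N+1\le M\le 2N-4$ and $q=\binom{N+1}{2}-M$. Among the full spark frames $\{\psi_i\}_{i=1}^M$ for $\R^N$, those whose hyperplanes $\psi_i^\perp$ satisfy {\rm(A)} form a submanifold of codimension $q$. Those whose hyperplanes satisfy {\rm(B)} for a given pair $j,l$ form a non-empty submanifold of codimension $q-1$.
\end{corollary}

\begin{proof}
Write $\psi_i=T\chi_i$, where $T$ is invertible and $\chi_i=e_i$ for $i\le N$. Then $(T,\chi_{N+1},\dots,\chi_M)$ are smooth coordinates. Condition (A) says that $(T^TT)^{-1}$ lies in the span of the $\chi_i\chi_i^T$. The identity in (B) says the same with $\chi_j\chi_l^T+\chi_l\chi_j^T$ added. By Remark \ref{rem:unique}, these spans have constant dimensions $M$ and $M+1$. Both meet the positive definite cone, and $T\mapsto(T^TT)^{-1}$ is a submersion onto that cone. This gives the codimensions. The coefficients in (B) depend continuously on the frame, so the inequality defines a relatively open set. It is non-empty, since Example \ref{ex:B} can be extended to a full spark frame of $M$ vectors.
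\end{proof}

\section{Norm retrieval by $2N-3$ and $2N-2$ hyperplanes}

Some bound on $M$ is needed in Theorem \ref{thm:main}. Edidin \cite{E} showed that $2N-1$ generic hyperplanes of $\R^N$ do phase retrieval, and hence norm retrieval. In \cite{BT} there is also an example of six hyperplanes doing phase retrieval in $\R^4$. In this section, we study the two values of $M$ between $2N-4$ and $2N-1$.

For a frame $\{\psi_i\}_{i=1}^M$ of $\R^N$ and a set $D\subset[M]$ of size $M-N$, put $\Delta(D)=|\det(\psi_i)_{i\notin D}|$.

\begin{definition}
The frame $\{\psi_i\}_{i=1}^M$ is \emph{generic} if it is full spark and the numbers $\log\Delta(D)$ are linearly independent over $\mathbb Q$.
\end{definition}

The maximal minors are pairwise non-proportional irreducible polynomials. So each of the countably many possible relations holds only on a null set, and almost every frame is generic. We will consider the normals $T\psi_i$ for \emph{every} invertible $T$. Genericity thus restricts only the linear dependencies among the normals, and the inner product remains arbitrary.

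Until the end of the proof of Theorem \ref{thm:generic}, let $d=N-1\ge5$ and $M=2N-3=2d-1$. The \emph{odd graph} $O_d$ has the $(d-1)$-subsets of $[M]$ as vertices, two being adjacent when they are disjoint. It is connected and $d$-regular, has no cycles of length $3$ or $4$, and its eigenvalues are $(-1)^i(d-i)$ for $0\le i\le d-1$; see \cite[Section 9.1]{BCN}. The \emph{label} of an edge $IJ$ is the unique index outside $I\cup J$.

Assume that $\{\varphi_i\}_{i=1}^M$ is full spark and that the hyperplanes $W_i=\varphi_i^\perp$ do norm retrieval. For a vertex $I$, let $y_I$ span the line $W_{I^c}$. Note that $a_i(y_I)\ne0$ exactly when $i\in I$. Call $I$ \emph{null} if $y_I\perp W_I$, and \emph{active} otherwise. For active $I$, Lemma \ref{lem:cell} and \eqref{eq:onto} give a unique index $\sigma(I)\notin I$ such that $\ip{\cdot}{y_I}$ is a non-zero multiple of $a_{\sigma(I)}$ on $W_I$. If $J$ is a neighbor of an active vertex $I$, then $y_J\in W_I$, and so
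\begin{equation}\label{eq:label}
\ip{y_J}{y_I}=0\iff\text{the edge $IJ$ has label }\sigma(I).
\end{equation}

\begin{lemma}\label{lem:node}
An active vertex $I$ has exactly one null neighbor, namely $I^c\setminus\sigma(I)$.
\end{lemma}

\begin{proof}
Put $m=\sigma(I)$ and $J=I^c\setminus m$. The other neighbors of $I$ are active by \eqref{eq:label}. Suppose that $J$ is active too. Then $\sigma(J)=m$, again by \eqref{eq:label}.

Let $x=y_J+u$ and $y=y_I+v$ with $(u,v)\in V_{I\cup m}\times V_{J\cup m}$. The $2d$ functions $a_m(x)$, $a_m(y)$ and $a_i(x)a_i(y)$, $i\ne m$, vanish at $(u,v)=0$. Their differentials there are
\[
a_m(u),\qquad a_m(v),\qquad a_i(y_I)a_i(u)\ \ (i\in I),\qquad a_i(y_J)a_i(v)\ \ (i\in J),
\]
so they are local coordinates. Thus, for small $\alpha$ and $\beta$, there are $x,y$ depending smoothly on $(\alpha,\beta)$ with $a_m(x)=\alpha$, $a_m(y)=\beta$ and $a_i(x)a_i(y)=\alpha\beta$ for all $i$.

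Let $F(\alpha,\beta)=\ip{x}{y}-\alpha\beta$, so that $F(0,0)=0$. At the origin, the derivative of $(x,y)$ with respect to $\alpha$ is $(u',0)$, where $u'\in W_I$ and $a_m(u')=1$. Hence $\partial_\alpha F(0,0)=\ip{u'}{y_I}\ne0$. Likewise $\partial_\beta F(0,0)\ne0$, because $\sigma(J)=m$. So near the origin the set $F=0$ is a curve transverse to both axes, and it contains points with $\alpha\beta\ne0$. They satisfy \eqref{eq:witness}, a contradiction.
\end{proof}

Genericity is used only in the next lemma.

\begin{lemma}\label{lem:spectral}
Suppose also that $\varphi_i=T\psi_i/\|T\psi_i\|$, where $\{\psi_i\}_{i=1}^M$ is generic and $T$ is invertible. Then $\sigma$ is constant on the active neighbors of each active vertex.
\end{lemma}

\begin{proof}
Normalize $y_I$ by $\ip{z}{y_I}=\det\big(z,(T\psi_i)_{i\in I^c}\big)/\det T$. Then $|\ip{T\psi_s}{y_I}|=\Delta(I\setminus s)$ for $s\in I$. For active $I$ there is $\gamma_I>0$ with $|\ip{x}{y_I}|=\gamma_I|\ip{x}{T\psi_{\sigma(I)}}|$ on $W_I$. If $I$ and $J$ are adjacent and active, then $\sigma(I)\in J$ and $\sigma(J)\in I$ by Lemma \ref{lem:node}. Computing $|\ip{y_I}{y_J}|$ in two ways gives
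\begin{equation}\label{eq:minors}
\gamma_I\,\Delta(J\setminus\sigma(I))=\gamma_J\,\Delta(I\setminus\sigma(J)).
\end{equation}

Suppose that an active vertex $J_0$ has active neighbors $I_1,I_2$ with $\sigma(I_1)\ne\sigma(I_2)$. We will split the active vertices into two large classes joined by few edges. Put $D=J_0\setminus\sigma(I_1)$, so $|D|=d-2$. By genericity there is a $\mathbb Q$-linear map $\lambda:\R\to\mathbb Q$ sending $\log\Delta(D)$ to $1$ and every other $\log\Delta(D')$ to $0$. For $g(I)=\lambda(\log\gamma_I)$, equation \eqref{eq:minors} becomes
\begin{equation}\label{eq:jump}
g(J)-g(I)=\mathbf 1\{J\setminus\sigma(I)=D\}-\mathbf 1\{I\setminus\sigma(J)=D\}.
\end{equation}
Since $I_1$ and $I_2$ are disjoint from $D$, we get $g(I_1)<g(J_0)=g(I_2)$. Let $U^+$ be the set of active vertices with $g\ge g(J_0)$, and let $U^-$ be the set of the remaining active vertices. Call the edges between $U^-$ and $U^+$ \emph{crossing}, and let $e$ be their number.

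Consider a crossing edge from $I\in U^-$ to $J\in U^+$, with label $m$. By \eqref{eq:jump}, $J=D\cup\sigma(I)$. So $I$ is disjoint from $D$, and its null neighbor is $D\cup m$. The edge is determined by the active vertex $D\cup\sigma(I)$ and the null vertex $D\cup m$. Only $d+1$ vertices contain $D$, and therefore
\begin{equation}\label{eq:few}
e\le (d+1)^2/4 .
\end{equation}

Next we bound the two classes from below. Each $I\in\{I_1,I_2\}$ has $d-2$ neighbors of the form $I^c\setminus z$ with $z\in D$. They neither contain $D$ nor are disjoint from it, so they lie on no crossing edge. For $I_1$ they are all active, since its null neighbor contains $D$. For $I_2$ at least $d-3$ of them are active. Moreover $I_2$ lies on no crossing edge, as it belongs to $U^+$ and does not contain $D$. Counting vertices within distance two, and using the absence of short cycles, we find
\[
|U^-|\ge 1+(d-2)+(d-2)^2,\qquad |U^+|\ge 1+(d-1)+(d-3)(d-2).
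\]
Let $\nu=\binom{2d-1}{d-1}$ be the number of vertices. By Lemma \ref{lem:node}, there are at most $d$ times as many active vertices as null ones. So the size $n$ of the smaller class $U$ satisfies
\[
n_0:=d^2-4d+6\le n\le \frac{d\nu}{2(d+1)}=:n_1 .
\]

We now use the standard spectral bound for edge boundaries \cite{AM}. The least non-zero eigenvalue of the Laplacian of $O_d$ is $2$. Evaluating its quadratic form on the indicator of $U$ shows that at least $2n(1-n/\nu)$ edges leave $U$. By Lemma \ref{lem:node}, the number of these edges is $n+e$. Hence
\[
e\ge h(n):=n(1-2n/\nu),
\]
and $h$ is concave. If $d=5$, then $\nu=126$ and $11\le n\le 52$. Here $h(11)=h(52)=1144/126>9$, contradicting \eqref{eq:few}. If $d\ge6$, then $\nu\ge8d^2\ge 8n_0$ and $2d\nu>(d+1)^4$. Indeed, both hold for $d=6$, where $\nu=462$, and $\nu$ more than triples when $d$ increases by one. Thus
\[
h(n_0)\ge\frac34n_0>\frac{(d+1)^2}{4},\qquad h(n_1)=\frac{d\nu}{2(d+1)^2}>\frac{(d+1)^2}{4},
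\]
which again contradicts \eqref{eq:few}.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $N\ge6$ and let $\{\psi_i\}_{i=1}^{2N-3}$ be a generic frame for $\R^N$. For every invertible $T$, the hyperplanes $\{(T\psi_i)^\perp\}_{i=1}^{2N-3}$ do norm retrieval if and only if {\rm(A)} or {\rm(B)} holds.
\end{theorem}

\begin{proof}
The proof of sufficiency in Theorem \ref{thm:main} did not use the bound on $M$. Assume norm retrieval. By Lemmas \ref{lem:diag} and \ref{lem:last}, with $k=N$ and $p=d-1$, it suffices to find $S=0$ or $S=cS_{jl}$ such that $\ip{x}{y}=\ip{Sx}{y}$ on $W_I\times W_{I^c}$ for every vertex $I$. If all vertices are null, take $S=0$.

For $j\ne l$, let $G_{jl}$ be the subgraph of $O_d$ induced by the vertices separating $j$ and $l$. One step in $G_{jl}$ passes from a vertex containing $l$ to one containing $j$, or back. Two steps can exchange any element of $I\setminus\{j,l\}$ for any element of $I^c\setminus\{j,l\}$. So $G_{jl}$ is connected.

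Let $C$ be a component of the subgraph of active vertices. Take an edge $I_0J_0$ of $C$ and put $j=\sigma(I_0)\in J_0$ and $l=\sigma(J_0)\in I_0$. By Lemma \ref{lem:spectral}, $\sigma$ alternates between $j$ and $l$ along every path in $C$. So a vertex $I\in C$ with $\sigma(I)=j$ contains $l$ and omits $j$. By Lemma \ref{lem:node}, its active neighbors are precisely the neighbors containing $j$. The same holds with $j$ and $l$ interchanged. Hence $C=G_{jl}$. Any two graphs $G_{jl}$ have a common vertex, so $C$ is the only component.

For $I\in C$ we have $\ip{x}{y}=c_I\ip{S_{jl}x}{y}$ on $W_I\times\R y_I$ with some $c_I\ne0$. If $I,J\in C$ are adjacent, evaluating the non-zero number $\ip{y_J}{y_I}$ gives $c_I=c_J$. So $c_I$ is a constant $c$. For $I\notin C$, both the inner product and the form of $S_{jl}$ vanish on $W_I\times W_{I^c}$. Thus $S=cS_{jl}$ works.
\end{proof}

In odd dimensions, one more hyperplane destroys the classification, even for generic frames.

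\begin{theorem}\label{thm:sharp}
Let $N\ge5$ be odd. There is a non-empty open set of full spark frames $\{\psi_i\}_{i=1}^{2N-2}$ for $\R^N$, each of which admits an invertible $T$ such that $\{(T\psi_i)^\perp\}_{i=1}^{2N-2}$ does norm retrieval and satisfies neither {\rm(A)} nor {\rm(B)}.
\end{theorem}

\begin{proof}
Put $n=N-1$ and $M=2n$, and identify $\R^n$ with $e_N^\perp$. We start from a real harmonic frame. Let
\[
h(\theta)=\sqrt{2/n}\,\big(\cos\theta,\sin\theta,\cos3\theta,\sin3\theta,\dots,\cos(n-1)\theta,\sin(n-1)\theta\big)
\]
and $h_i=h(\pi i/(2n-1))$ for $2\le i\le 2n$. For $x,y\in\R^n$, the product $\ip{x}{h(\theta)}\ip{y}{h(\theta)}$ is a trigonometric polynomial in $2\theta$ of degree at most $n-1$, with mean $\ip{x}{y}/n$. Hence $\frac{n}{2n-1}\sum_ih_ih_i^T$ is the identity on $\R^n$. If the product has the same value at all $2n-1$ nodes, it is constant. The constant is $0$, since $h(\theta+\pi)=-h(\theta)$ forces each factor to have a zero. Therefore, for $x,y\in\R^n$,
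\begin{equation}\label{eq:harm}
\ip{x}{h_i}\ip{y}{h_i}\text{ is independent of }i\quad\Longrightarrow\quad x=0\text{ or }y=0 .
\end{equation}

For small $\tau>0$, choose $f_1$ at distance less than $\tau$ from $e_N$, and $f_i$ at distance less than $\tau$ from $\sqrt{n/(2n-1)}\,h_i$ for $i\ge2$. Put $\psi_1=f_2+\tau f_1$ and $\psi_i=f_i$ for $i\ge2$. For fixed $\tau$, the full spark frames obtained in this way form a non-empty open set. Let
\[
T=\Big(\sum_{i=1}^Mf_if_i^T\Big)^{-1/2},\qquad \varphi_i=\frac{T\psi_i}{\|T\psi_i\|},\qquad u=\frac{Tf_1}{\|Tf_1\|}.
\]
With $\gamma=\|Tf_1\|^2$, $\omega_i=\|Tf_i\|^2$, $\epsilon=\tau\|Tf_1\|/\|Tf_2\|$ and $\rho=\|\varphi_2+\epsilon u\|$, we have
\begin{equation}\label{eq:parseval}
\Id=\gamma uu^T+\sum_{i\ge2}\omega_iQ_i,\qquad \sum_{i\ge2}\omega_i=N-\gamma,\qquad \rho\varphi_1=\varphi_2+\epsilon u .
\end{equation}
As $\tau\to0$, uniformly in the choices, $\epsilon\to0$, $\gamma\to1$, $u\to e_N$ and $\varphi_i\to h_i$ for $i\ge2$.

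Suppose that unit vectors $x,y$ satisfy \eqref{eq:witness}, and put $\xi=\ip{x}{u}/a_2(x)$ and $\eta=\ip{y}{u}/a_2(y)$. From \eqref{eq:parseval} we get $1=\gamma\xi\eta+N-\gamma$ and $\rho^2=(1+\epsilon\xi)(1+\epsilon\eta)$. That is,
\[
\xi\eta=1-n/\gamma,\qquad \xi+\eta=2\ip{\varphi_2}{u}+\epsilon n/\gamma .
\]
So $|\xi|,|\eta|\le C$, with $C$ depending only on $N$ when $\tau$ is small. If such pairs existed for arbitrarily small $\tau$, a subsequence would converge to unit vectors $x,y$ with $\ip{x}{h_i}\ip{y}{h_i}$ independent of $i$ and
\[
|\ip{x}{e_N}|\le C|\ip{x}{h_2}|,\qquad |\ip{y}{e_N}|\le C|\ip{y}{h_2}| .
\]
The components of $x$ and $y$ in $\R^n$ would then both be non-zero, contradicting \eqref{eq:harm}. Hence the hyperplanes do norm retrieval for all small $\tau$.

Substituting $u=(\rho\varphi_1-\varphi_2)/\epsilon$ in \eqref{eq:parseval} gives $\Id=\sum_iw_iQ_i+cS_{12}$, where $c=-\gamma\rho/\epsilon^2$ and
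\[
\sum_iw_i-1=\frac{\gamma(\rho^2+1)}{\epsilon^2}+n-\gamma>2|c| .
\]
By Remark \ref{rem:unique}, (A) fails, and (B) fails for the pair $\{1,2\}$. For any other pair $\{j,l\}$, choose a balanced set $I$ separating $1,2$ but not $j,l$. Our identity shows that $W_I$ is not orthogonal to $W_{I^c}$, whereas (B) for $\{j,l\}$ would make them orthogonal.
\end{proof}

\begin{remark}
The open set in Theorem \ref{thm:sharp} contains generic frames. So for odd $N\ge7$, the classification of invertible images of generic frames holds for all $N\le M\le 2N-3$ and first fails at $M=2N-2$. We have not decided whether Theorem \ref{thm:generic} holds for all full spark frames or for $N=4,5$, and the construction in Theorem \ref{thm:sharp} does not cover even $N$.
\end{remark}

\end{document}
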